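\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\snr}{\mathtt{SNR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Rate-Constrained Cram\'er--Rao Bound for Distributed Time-Delay and Doppler Estimation of Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

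\begin{abstract}
Two distant sensors observe a common baseband signal with unknown relative delay, Doppler shift and phase, and may exchange $R$ bits per sample. For stationary Gaussian signals and noises with known spectra and gain, bounded parameter ranges and any fixed $R>0$, we determine the smallest mean squared error, with its exact constant, as the observation window grows. The answer is a water-filling formula over the time-frequency plane. It is a lower bound for all interactive protocols, and a single message, produced by an extremum encoder with binning and a short correction, attains it. For white signals at an SNR of 20~dB, one eighth of a bit per sample retains 90\% of the unconstrained Fisher information. The converse follows from a non-asymptotic extremal theorem: in any nonsingular zero-mean Gaussian model shared between two sensors, the Fisher information matrix of any protocol is dominated by an explicit matrix associated with two linear Gaussian test channels of no larger rate.
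\end{abstract}

\noindent\textbf{Index Terms}--- Time-delay estimation, Doppler estimation, data compression, distributed estimation, Fisher information, Gaussian extremality.

\section{Introduction}

Passive localization rests on estimating the delay and the Doppler shift between the signals at two sensors. When both signals are available in one place, the best attainable accuracy is classical. It is the Cram\'er--Rao bound (CRB), which is determined by the coherence between the signals \cite{knapp,wax}. When the sensors are joined by a link of limited rate, a designer needs the corresponding limit as a function of that rate.

Work on this question has analyzed particular schemes. Quantizers and transform coders have been tuned to the estimation task \cite{vasudevan,fowler}, including joint delay and Doppler estimation \cite{chen}. Weiss, Kochman and Wornell proposed extremum encoding, in which $k$ bits describe the position of the largest of $2^k$ samples \cite{wkwreal}. In \cite{wkw}, the starting point of this paper, they adapt it to complex baseband signals with unknown phase and find its error exponent for integer delays. They name other operating regimes and the Doppler effect as next steps. More recently, Weiss computed the CRB after rate-distortion (RD) compression and showed that such compression can be far from optimal \cite{weissrd}. He also notes that a tight converse is missing for the related detection problem \cite{weissdet}.

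In information theory, estimation from compressed data goes back to Zhang and Berger \cite{zhang}, Ahlswede and Burnashev \cite{ahlswede}, and Han and Amari \cite{hanamari}; see the survey \cite{survey}. Converses have been the main difficulty. For a single Gaussian correlation coefficient and unlimited samples, Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps} showed that the scheme of \cite{hadar} has the optimal worst-case constant, even against interactive protocols. Their local bounds at correlation $\rho$ differ by a factor $(1+|\rho|)^2$. We know of no published tight converse for delay estimation at a positive rate, or for general vector Gaussian models.

Our contributions are the following.
\begin{itemize}
\item \emph{The rate-constrained CRB for delay and Doppler.} For Gaussian signals with known spectra and gain, bounded parameter ranges and every fixed positive rate, we find the exact asymptotic mean squared error (MSE) and the optimal time-frequency bit allocation. Feedback does not improve this limit (Theorem~\ref{thm:main}).
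\item \emph{Optimality of Gaussian test channels.} For every nonsingular zero-mean Gaussian model with two sensors, we bound the Fisher information matrix of an arbitrary protocol by an explicit matrix built from two linear test channels. No stationarity or asymptotics is needed (Theorem~\ref{thm:dom}).
\item \emph{The exact local risk for general Gaussian models.} For uniformly well-conditioned sequences of models with a fixed number of parameters, this bound gives the local asymptotic minimax risk at every fixed positive rate, and two messages attain it (Theorem~\ref{thm:local}).
\end{itemize}

Our scheme follows Han and Amari \cite{hanamari} in combining binning \cite{wz} with a few joint statistics of the data and the codeword. The main new ingredient is the converse. Its proof borrows the past--future conditioning of interactive source coding \cite{kaspi}, the use of rotations to prove Gaussian optimality (as in \cite{gengnair}), and the heat-flow representation of relative entropy (see \cite{lehec}).

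\section{Problem Formulation}

For $n=0,\dots,N-1$, let $t_n=n/N-1/2$. The sensors observe
\begin{equation}\label{eq:model}
\begin{aligned}
x[n]&=s(n)+z_1[n], &&\text{(sensor 1)}\\
y[n]&=\alpha e^{\jmath(\phi+\nu t_n)}s(n-\tau)+z_2[n], &&\text{(sensor 2)}
\end{aligned}
\end{equation}
where
\begin{itemize}
\item $s,z_1,z_2$ are independent stationary circular complex Gaussian processes, and $s$ is band-limited to $[-\pi,\pi]$. Their spectra $\Phi_s,\Phi_1,\Phi_2$ are known, bounded and piecewise continuous. The noise spectra are bounded away from zero, $\int\Phi_s>0$, and $\alpha>0$ is known;
\item $\theta=(\phi,\tau,\nu)$ is uniform on $\Theta=[0,2\pi)\times[-d_m,d_m]\times[-\nu_m,\nu_m]$, with $d_m,\nu_m>0$ fixed. Here $\phi$ is the phase, $\tau$ is the real-valued delay, and $\nu/N$ is the Doppler shift in radians per sample.
\end{itemize}
Flat spectra, $\nu=0$ and integer $\tau$ give the signals of \cite{wkw}. The coherence $\rho(\omega)\ge0$ is defined by
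\[
\rho^2=\frac{\alpha^2\Phi_s^2}{(\Phi_s+\Phi_1)(\alpha^2\Phi_s+\Phi_2)},
\]
and is bounded away from $1$. When it is constant, we write $\snr=\rho^2/(1-\rho^2)$, as in \cite{wkw}.

In a \emph{$k$-bit protocol} the sensors send at most $k$ bits in total. The earlier bits and a shared random seed determine who speaks next. Each bit is a measurable function of these and of the speaker's observation. The transcript $\Pi$ consists of the seed and the bits. Sensor~2 estimates $\theta$ from $\Pi$ and its own observation. Given weights $w_\tau,w_\nu\ge0$, not both zero, put $W=\diag(0,w_\tau,w_\nu)$ and
\[
\mathrm{mse}_N(k)=\inf\E\big[w_\tau(\hat\tau-\tau)^2+w_\nu(\hat\nu-\nu)^2\big],
\]
where the infimum is over all $k$-bit protocols and estimators.

\subsection{The General Gaussian Model}

After separating real and imaginary parts, \eqref{eq:model} is a special case of the following model. The sensors observe real vectors $X$ and $Y$ that are jointly Gaussian, with mean zero and a covariance $\Sigma(\theta)\succ0$ that is continuously differentiable in $\theta\in\R^m$. At a given $\theta$, write
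\[
\Sigma^{-1}=\begin{pmatrix}A_0&-K\\-K\T&C_0\end{pmatrix},\qquad B_j=\frac{\partial K}{\partial\theta_j}.
\]
The $j$th component $\ell_j$ of the score is $X\T B_jY$ plus a function of $X$ plus a function of $Y$. The Fisher information matrices of $(X,Y)$ and of $(\Pi,Y)$ are
\[
J_0=\Cov(\ell),\qquad J_\Pi=J_0-\E\Cov(\ell\mid\Pi,Y).
\]
We write $\ip{M}{M'}=\tr(M\T M')$, with associated norm $\|\cdot\|_F$, and $\|\cdot\|$ for the operator norm. Information is measured in nats.

For matrices $P,Q\succeq0$, consider the Gaussian test channels
\begin{equation}\label{eq:test}
U=P^{1/2}X+Z_1,\qquad V=Q^{1/2}Y+Z_2,
\end{equation}
with independent standard normal vectors $Z_1,Z_2$. Put $A=A_0+P$ and $C=C_0+Q$. The rates of these channels are
\[
I_1(P)=I(U;X|Y)=\tfrac12\ln\frac{\det A}{\det A_0},\qquad
I_2(Q)=I(V;Y|X)=\tfrac12\ln\frac{\det C}{\det C_0}.
\]
On matrices of the size of $K$, define the self-adjoint operator
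\[
\cT(M)=AMC+KM\T K.
\]
With $\tilde M=A^{1/2}MC^{1/2}$ and $\tilde K=A^{-1/2}KC^{-1/2}$, we have
\begin{equation}\label{eq:tilde}
A^{-1/2}\cT(M)C^{-1/2}=\tilde M+\tilde K\tilde M\T\tilde K .
\end{equation}
Since $\Sigma^{-1}+\diag(P,Q)\succ0$, we have $\|\tilde K\|<1$, so $\cT$ is positive definite. Define
\begin{equation}\label{eq:JPQ}
M_j=\cT^{-1}(B_j),\qquad L(P,Q)=\big[\ip{B_j}{M_l}\big]_{j,l},\qquad J(P,Q)=J_0-L(P,Q).
\end{equation}

A sequence of models indexed by $N$, with $m$ fixed, is \emph{regular} on an open set of parameters if, for some constant $c\ge1$, the following hold there. The dimension of $(X,Y)$ is at most $cN$, the covariance is twice continuously differentiable, and $\Sigma$, $\Sigma^{-1}$ and the first and second derivatives of $\Sigma$ have operator norms at most $c$.

\section{An Optimal Compression-Estimation Scheme}\label{sec:scheme}

Fix $P,Q$ and a nominal parameter $\theta_0$, at which all matrices below are evaluated. For model \eqref{eq:model} we take $Q=0$, so that only sensor~1 transmits, and Section~\ref{sec:proofmain} removes the need for a nominal value.

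\textbf{Extremum encoding with binning.} Let $p(u|x)$ be the density of the first channel in \eqref{eq:test}, and let $p_0(u|y)$ be the density of $U$ given $Y$ under $\theta_0$. As in \cite{li}, the shared codebook is a unit-intensity Poisson process of triples $(u_i,l_i,\beta_i)$. Here $u_i$ is a codeword, $l_i\in\{1,\dots,n_1\}$ is a label, and $\beta_i>0$. Sensor~1 finds
\[
i^*=\arg\max_i\;p(u_i|X)/\beta_i,
\]
sets $U=u_{i^*}$, and sends the label $l_{i^*}$. Sensor~2 maximizes $p_0(u_i|Y)/\beta_i$ among the points with that label. If $Q\neq0$, sensor~2 first conveys $V$ in the same way, with an independent codebook and $n_2$ labels.

\textbf{Correction.} Define
\begin{equation}\label{eq:T}
\psi_j=(P^{1/2}U-AX+KY)\T M_j(Q^{1/2}V-CY+K\T X)+\ip{M_j}{K},\qquad T_j=\ell_j-\psi_j .
\end{equation}
The part of $\psi_j$ that is bilinear in $(X,Y)$ is $X\T\cT(M_j)Y=X\T B_jY$, and it cancels in $T_j$. Hence
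\[
T_j=T_j^{(1)}(X,U,V)+T_j^{(2)}(Y,U,V).
\]
Sensor~1 appends $\lfloor T_j^{(1)}\rfloor\bmod N^2$ for each $j$, which costs $O(\log N)$ bits. Sensor~2 adds $T_j^{(2)}$ and reduces modulo $N^2$ to obtain $\hat T_j\in[-N^2/2,N^2/2)$.

\textbf{Estimation.} Let $\bar T(\theta)=\E_\theta T$. Given a radius $\delta$, sensor~2 outputs a minimizer $\hat\theta$ of $|\bar T(\theta')-\hat T|$ over $|\theta'-\theta_0|\le2\delta$.

\subsection{A Cross-Correlation View of the Correction}

Take a single pair of unit-variance complex samples with correlation $\rho e^{\jmath\phi}$, nominal phase zero, $P$ a multiple of the identity and $Q=0$. Then $T$ is proportional to
\[
\Im\{U^*Y\}-\rho\,\Im\{U^*X\}.
\]
The first term is the usual cross-correlation with the compressed signal. It contains both receiver noise and quantization noise. Sensor~1 knows the contribution of the quantization noise, which is the second term, and reports its sum over all samples. What remains, $\Im\{U^*(Y-\rho X)\}$, fluctuates only on the scale of the receiver noise. A coarse description $U$ is therefore enough even at high SNR, where binning makes it cheap.

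\section{Statistical Performance Analysis}

Let $\av[f]=\frac1{2\pi}\int_{-1/2}^{1/2}\int_{-\pi}^{\pi}f(\omega,t)\,d\omega\,dt$ and $\g=(1,-\omega,t)\T$. For a rate allocation $r(\omega,t)\ge0$, define
\begin{equation}\label{eq:Jr}
\JJ(r)=\av\left[\left(\frac{2\rho^2}{1-\rho^2}-\frac{2\rho^2}{e^r-\rho^2}\right)\g\g\T\right].
\end{equation}
This matrix is either zero or positive definite, because a line has measure zero in the $(\omega,t)$ plane. In the first case we set $\tr(W\JJ(r)^{-1})=\infty$. The choice $r=\infty$ gives the unconstrained Fisher information per sample.

\begin{theorem}[Rate-constrained CRB]\label{thm:main}
For model \eqref{eq:model} and every fixed $R>0$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}N\,\mathrm{mse}_N(\lfloor NR\rfloor)=\cE(R)\triangleq\min_{r\ge0:\ \av[r]\le R\ln2}\tr\big(W\JJ(r)^{-1}\big).
\end{equation}
The limit is unchanged if only one deterministic message, from sensor~1 to sensor~2, is allowed. An allocation is optimal if and only if $\av[r]=R\ln2$, $\JJ(r)\succ0$ and, for some $\lambda>0$,
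\begin{equation}\label{eq:water}
r=\left[2\arsinh\sqrt{\frac{\g\T\Lambda\g}{4\lambda}}-\ln\frac1{\rho^2}\right]_+\ \text{a.e.},
\qquad\text{where }\Lambda=\JJ(r)^{-1}W\JJ(r)^{-1}.
\end{equation}
\end{theorem}

For white signals the solution has a closed form.

\begin{corollary}[White signals]\label{cor:white}
Let $\rho=e^{-v_0}\in(0,1)$ be constant, $w_\tau=1$ and $w_\nu=0$. The optimal trade-off is traced, for $v>v_0$, by
\[
R\ln2=2(v-v_0)-2\,\frac{\cosh v-\cosh v_0}{\sinh v},\qquad
\frac1{\cE(R)}=\frac{\pi^2}{3}\left(\coth v_0-\frac{\cosh^3v-\cosh v_0}{\sinh^3v}\right).
\]
\end{corollary}

\noindent\textbf{Proof of Corollary~\ref{cor:white}.}
Put $u=\arsinh(|\omega|\sinh(v)/\pi)$ and $r=2[u-v_0]_+$. By symmetry $\JJ(r)$ is diagonal, so $\g\T\Lambda\g$ is proportional to $\omega^2$ and \eqref{eq:water} holds. Where $r>0$, the scalar factor in \eqref{eq:Jr} equals $\coth v_0-\coth u$. Integrating in the variable $u\in[v_0,v]$ gives both formulas. \done

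The converse in Theorem~\ref{thm:main} comes from the next result, which holds in every dimension and for every $k$.

\begin{theorem}[Gaussian test channels dominate]\label{thm:dom}
In the general Gaussian model, fix $\theta$ and a $k$-bit protocol. There exist $P,Q\succeq0$ such that
\[
J_\Pi\preceq J(P,Q),\qquad I_1(P)\le I(\Pi;X|Y),\qquad I_2(Q)\le I(\Pi;Y|X).
\]
In particular $I_1(P)+I_2(Q)\le k\ln2$, and $Q=0$ if only sensor~1 transmits.
\end{theorem}

The bound is asymptotically tight well beyond model \eqref{eq:model}.

\begin{theorem}[Exact local risk]\label{thm:local}
Consider a sequence of models that is regular near $\theta_0$, with $J_0(\theta_0)\succeq NI/c$. Fix $R>0$ and an $m\times m$ matrix $W\succeq0$. Let $\mathcal R_N(\delta)$ be the minimax value of $\E_\theta(\hat\theta-\theta)\T W(\hat\theta-\theta)$ over $|\theta-\theta_0|\le\delta$ for $\lfloor NR\rfloor$-bit protocols. At $\theta_0$, let
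\[
\cE_N=\inf\big\{N\tr(WJ(P,Q)^{-1}):\ I_1(P)+I_2(Q)\le NR\ln2,\ J(P,Q)\succ0\big\}.
\]
Then $\lim_{\delta\downarrow0}\limsup_{N\to\infty}|N\mathcal R_N(\delta)-\cE_N|=0$. The same holds if only two messages are allowed.
\end{theorem}

The second message cannot be dropped in general. Take $N$ independent copies of a pair in $\R^m\times\R$ with identity covariance at $\theta_0$, and let the parameters be the $m$ cross-correlations. If $Q=0$, then $\tr J(P,0)=\tr(I-A^{-1})\le\ln\det A\le2NR\ln2$. Taking instead $P=0$ and $Q=(4^R-1)I$ gives $J(0,Q)=N(1-4^{-R})I$, whose trace grows linearly in $m$.

\subsection{Proof of Theorem~\ref{thm:dom}}

Call $\Pi$ a \emph{product channel} if its conditional density given $(x,y)$, with respect to some $\sigma$-finite measure, has the form $a_\pi(x)b_\pi(y)$, with $a_\pi,b_\pi\ge0$ bounded for each $\pi$. Transcripts are product channels, since for a fixed seed the inputs that lead to a given bit string form a product set. So are the pair $(U,V)$ in \eqref{eq:test} and a public random choice between two such pairs. We prove the theorem for all product channels with finite $I(\Pi;X|Y)$ and $I(\Pi;Y|X)$.

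For $v\in\R^m$, write $B_v=\sum_jv_jB_j$ and $M_v=\sum_jv_jM_j$. Define the matrix $L_\Pi$ by
\[
v\T L_\Pi v=\inf_{f_1,f_2\in L^2}\E\big(X\T B_vY+f_1(\Pi,X)+f_2(\Pi,Y)\big)^2 .
\]
The right side is a quadratic form in $v$, being a squared distance to a subspace. The variable $v\T(\ell-\E[\ell|\Pi,Y])$ is one of the competitors in the infimum, so
\begin{equation}\label{eq:JL}
J_\Pi\preceq J_0-L_\Pi .
\end{equation}
We bound $L_\Pi$ from below using three lemmas.

\begin{lemma}\label{lem:ibp}
Let $\mu\propto a(x)b(y)e^{x\T Ky}$ be a probability density whose logarithm is a strictly concave quadratic plus a smooth function with bounded derivatives. Put $H_1=-\nabla_x^2\ln\mu$, $H_2=-\nabla_y^2\ln\mu$, and
\[
\psi_M=(\nabla_x\ln\mu)\T M\,\nabla_y\ln\mu+\ip MK .
\]
Then, under $\mu$:
\begin{enumerate}
\item[(i)] $\E[\psi_M|X]=\E[\psi_M|Y]=0$;
\item[(ii)] $\E[\psi_MF]=\ip MB$ for every quadratic polynomial $F$ with bilinear part $x\T By$;
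\item[(iii)] $\E\psi_M^2=\E\ip{M}{H_1MH_2+KM\T K}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:ibp}.}
Let $D=\sum_{i,l}M_{il}\partial_{x_i}\partial_{y_l}$. Then $\psi_M=D\mu/\mu$, and integrating over $y$ or over $x$ gives (i). Two integrations by parts give $\E[\psi_MF]=\E[DF]$ for smooth $F$ with polynomially bounded derivatives, which proves (ii). For (iii), take $F=\psi_M$. The mixed Hessian of $\ln\mu$ is the constant $K$, so the mixed second derivatives of $\nabla\ln\mu$ vanish. The product rule then gives $D\psi_M=\tr(M\T H_1MH_2)+\tr(M\T KM\T K)$. \done

Given $(U,V)$, the pair $(X,Y)$ is Gaussian with $H_1=A$ and $H_2=C$, and $\psi_j$ in \eqref{eq:T} is the function $\psi_{M_j}$ of this conditional law. Lemma~\ref{lem:ibp} gives $\E\psi=0$ and $\E\psi\psi\T=\E\psi\ell\T=L(P,Q)$. Consequently,
\begin{equation}\label{eq:Tmom}
\E T=0,\qquad \E TT\T=\E T\ell\T=J(P,Q),\qquad L_{(U,V)}\preceq L(P,Q).
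\end{equation}

For the next two lemmas, fix $P,Q\succeq0$, a matrix $\Lambda=\sum_{v\in\mathcal V}vv\T$ with $\mathcal V$ a finite family in $\R^m$, and $\lambda_1,\lambda_2\ge0$. Define
\[
S_1=\sum_{v\in\mathcal V}M_vCM_v\T,\quad S_2=\sum_{v\in\mathcal V}M_v\T AM_v,\quad
G_1=\lambda_1A^{-1}-S_1,\quad G_2=\lambda_2C^{-1}-S_2 .
\]
Let $\gamma_0$ be the density of $(X,Y)$, and let $\gamma$ be the centered Gaussian density with inverse covariance $\Sigma^{-1}+\diag(P,Q)$. Put $w_1=AX-KY$ and $w_2=CY-K\T X$, and let $h$ denote differential entropy.

\begin{lemma}\label{lem:key}
Suppose $G_1,G_2\succeq0$. Let $\mu\propto a(x)b(y)\gamma_0(x,y)$ be a probability density with $a,b\ge0$ bounded. For each $v\in\mathcal V$, let $e_v=X\T B_vY+f_{1,v}(X)+f_{2,v}(Y)$, with $f_{1,v},f_{2,v}\in L^2(\mu)$. Then
\begin{align}
\sum_{v}\E_\mu e_v^2\ \ge\ &\tr\big(\Lambda L(P,Q)\big)
+2\lambda_1\big[h_\mu(X|Y)-h_\gamma(X|Y)\big]+2\lambda_2\big[h_\mu(Y|X)-h_\gamma(Y|X)\big]\nonumber\\
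&-\ip{G_1}{\E_\mu w_1w_1\T-A}-\ip{G_2}{\E_\mu w_2w_2\T-C}.\label{eq:key}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:cert}
Suppose $G_1,G_2\succeq0$, $G_1P=0$ and $G_2Q=0$. Then every product channel with finite $I(\Pi;X|Y)$ and $I(\Pi;Y|X)$ satisfies
\[
\tr(\Lambda L_\Pi)\ge\tr\big(\Lambda L(P,Q)\big)+2\lambda_1\big[I_1(P)-I(\Pi;X|Y)\big]+2\lambda_2\big[I_2(Q)-I(\Pi;Y|X)\big].
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:key}.}
The idea is to spread the non-Gaussian part of $\mu$ over $n$ pairs, each of which is then nearly Gaussian, and to apply Lemma~\ref{lem:ibp} to each pair.

\emph{Step 1: smoothing.} By $L^2(\mu)$ approximation, we may assume that all $f_{1,v},f_{2,v}$ are bounded. Choose uniformly bounded, nonnegative, smooth, compactly supported functions $a^{(j)}\to a$ and $b^{(j)}\to b$ a.e. Add $j^{-1}e^{-x\T Px/2}$ to the first and $j^{-1}e^{-y\T Qy/2}$ to the second. The resulting normalized densities and their marginals converge a.e., and are bounded by a constant times those of $\gamma_0$. Every term of \eqref{eq:key} therefore converges by dominated convergence; for the entropies, use $|t\ln t|\le\sqrt t+t^2$. After renaming, we may assume that
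\[
\mu=a(x)b(y)\gamma(x,y),
\]
where $a,b$ are smooth, bounded away from zero, and bounded together with each of their derivatives.

\emph{Step 2: spreading.} On $n$ pairs $(\xi_i,\eta_i)$, put $X=n^{-1/2}\sum_i\xi_i$ and $Y=n^{-1/2}\sum_i\eta_i$. Let $\E$ denote expectation under the density $a(X)b(Y)\gamma^{\otimes n}$, and $\E_\gamma$ expectation under $\gamma^{\otimes n}$. Apply to the index $i$ an orthogonal transformation whose first row is $n^{-1/2}(1,\dots,1)$. Under $\E$, it produces the pair $(X,Y)\sim\mu$ and $n-1$ further pairs with law $\gamma$, all independent.

Fix $v$ and write $M=M_v$, $e=e_v$ and $\sigma^2=\ip{M}{\cT(M)}=v\T L(P,Q)v$. Let $\chi$ be the function $\psi_M$ of the density $\gamma$. It is a quadratic form plus a constant, with bilinear part $x\T B_vy$. Under $\gamma$ it has mean zero and variance $\sigma^2$. Set
\[
F=\sum_{i=1}^n\chi(\xi_i,\eta_i)+(e-\chi)(X,Y).
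\]
The last term is a function of $X$ plus a function of $Y$. The sum is invariant under the orthogonal transformation, so $F$ equals $e(X,Y)$ plus $n-1$ independent copies of $\chi$. Hence
\begin{equation}\label{eq:F2}
\E F^2=\E_\mu e^2+(n-1)\sigma^2 .
\end{equation}

\emph{Step 3: orthogonal test functions.} Let $O_i=(\xi_{<i},\eta_{>i})$. Under $\gamma^{\otimes n}$, given $(O_i,\xi_i,\eta_i)$, the vectors $\xi_{>i}$ and $\eta_{<i}$ are independent, and their laws depend only on $O_i$. Therefore, under $\E$, the density of $(\xi_i,\eta_i)$ given $O_i$ is
\[
\mu_i\propto a_i(\xi_i)\,b_i(\eta_i)\,\gamma(\xi_i,\eta_i),\qquad
a_i=\E_\gamma[a(X)|O_i,\xi_i],\quad b_i=\E_\gamma[b(Y)|O_i,\eta_i].
\]
Let $\Psi_i$ be the function $\psi_M$ of $\mu_i$, evaluated at $(\xi_i,\eta_i)$. The density of $\eta_i$ given $(\xi_1,\dots,\xi_n,\eta_{>i})$ is proportional to $b_i(\eta_i)\gamma(\xi_i,\eta_i)$, so it equals $\mu_i(\eta_i|\xi_i)$. By Lemma~\ref{lem:ibp}(i), and by the same argument for $\xi_i$,
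\[
\E[\Psi_i\mid\xi_1,\dots,\xi_n,\eta_{>i}]=0,\qquad \E[\Psi_i\mid\eta_1,\dots,\eta_n,\xi_{<i}]=0 .
\]
The first identity shows that $\Psi_i$ is orthogonal to functions of $X$, and to $\Psi_l$ and $\chi(\xi_l,\eta_l)$ for $l>i$. The second shows that it is orthogonal to functions of $Y$, and to $\chi(\xi_l,\eta_l)$ for $l<i$. Thus $\E[F\Psi_i]=\E[\chi(\xi_i,\eta_i)\Psi_i]=\sigma^2$, by Lemma~\ref{lem:ibp}(ii). Expanding $\E(F-\sum_i\Psi_i)^2\ge0$ and using \eqref{eq:F2} gives
\[
\E_\mu e^2\ge\sigma^2-\sum_{i=1}^n(\E\Psi_i^2-\sigma^2).
\]
Now apply Lemma~\ref{lem:ibp}(iii), with $H_1=A-\nabla^2\ln a_i$ and $H_2=C-\nabla^2\ln b_i$. Both Hessians $\nabla^2\ln a_i$ and $\nabla^2\ln b_i$ are uniformly $O(1/n)$, because each derivative produces a factor $n^{-1/2}$. The terms containing their product thus sum to $O(1/n)$. Summing over $v$, we obtain
\begin{equation}\label{eq:mid}
\sum_v\E_\mu e_v^2\ge\tr\big(\Lambda L(P,Q)\big)+\sum_{i=1}^n\E\ip{S_1}{\nabla^2\ln a_i}+\sum_{i=1}^n\E\ip{S_2}{\nabla^2\ln b_i}-O(1/n).
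\end{equation}

\emph{Step 4: identifying the entropy.} Under $\gamma^{\otimes n}$, the vectors $\zeta_l=\xi_l-A^{-1}K\eta_l$ are independent $\mathcal N(0,A^{-1})$ and are independent of $\eta_1,\dots,\eta_n$. With $\zeta$ another independent copy, put
\[
\bar a_t(z)=\E_\zeta\,a(z+\sqrt{1-t}\,\zeta),\qquad \hat X_i=A^{-1}KY+n^{-1/2}\sum_{l\le i}\zeta_l .
\]
Then $a_i=\bar a_{i/n}(\hat X_i)$, so
\[
\nabla^2\ln a_i=\frac1n\left(\frac{\nabla^2\bar a_{i/n}}{\bar a_{i/n}}(\hat X_i)-d_id_i\T\right),\qquad d_i=\nabla\ln\bar a_{i/n}(\hat X_i).
\]
Under $\E$, the law of $(\eta_1,\dots,\eta_n,\xi_{\le i})$ has density $b(Y)\bar a_{i/n}(\hat X_i)$ relative to its law under $\E_\gamma$. Hence
\[
\E\,\frac{\nabla^2\bar a_{i/n}}{\bar a_{i/n}}(\hat X_i)=\E_\gamma\big[b(Y)\nabla^2a(X)\big]=\E_\mu w_1w_1\T-A,
\]
where the last step integrates by parts twice in $x$. The heat equation gives, for each $z$,
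\[
\frac{d}{dt}\,\E_\zeta\big[(\bar a_t\ln\bar a_t)(z+\sqrt t\,\zeta)\big]
=\frac12\,\E_\zeta\left[\frac{\nabla\bar a_t\T A^{-1}\nabla\bar a_t}{\bar a_t}(z+\sqrt t\,\zeta)\right].
\]
Set $z=A^{-1}KY$, multiply by $b(Y)$ and take $\E_\gamma$. The right side becomes a continuous function of $t$ that equals $\frac12\E\,d_i\T A^{-1}d_i$ at $t=i/n$. Integrating over $t\in[0,1]$ therefore gives
\begin{align*}
\lim_{n\to\infty}\frac1n\sum_i\E\,d_i\T A^{-1}d_i
&=2\,\E_\mu\ln\frac{a(X)}{\bar a_0(A^{-1}KY)}=2\,\E_\mu\ln\frac{\mu(X|Y)}{\gamma(X|Y)}\\
&=2\big[h_\gamma(X|Y)-h_\mu(X|Y)\big]+\ip{A^{-1}}{\E_\mu w_1w_1\T-A}.
\end{align*}
Since $S_1\preceq\lambda_1A^{-1}$, we conclude that
\[
\liminf_{n\to\infty}\sum_i\E\ip{S_1}{\nabla^2\ln a_i}\ge2\lambda_1\big[h_\mu(X|Y)-h_\gamma(X|Y)\big]-\ip{G_1}{\E_\mu w_1w_1\T-A}.
\]
The same argument, with the order of the indices reversed, applies to the $b_i$. Substituting both bounds in \eqref{eq:mid} proves \eqref{eq:key}. \done

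\noindent\textbf{Proof of Lemma~\ref{lem:cert}.}
Apply Lemma~\ref{lem:key} to the law of $(X,Y)$ given $\Pi=\pi$, average over $\pi$, and take the infimum over the functions $f_{1,v},f_{2,v}$. The first entropy difference averages to $h(X|Y,\Pi)-h_\gamma(X|Y)=I_1(P)-I(\Pi;X|Y)$. The second moments average to those of $\gamma_0$. Now $w_1=(A_0X-KY)+PX$, and $A_0X-KY$ has covariance $A_0$ under $\gamma_0$. As $G_1P=PG_1=0$, it follows that $\ip{G_1}{\E w_1w_1\T-A}=0$. The terms with index 2 are handled in the same way. \done

We now prove the theorem. The set of $P,Q\succeq0$ with $I_1(P)\le I(\Pi;X|Y)$ and $I_2(Q)\le I(\Pi;Y|X)$ is compact and nonempty. Choose a point of it that minimizes
\[
\tfrac12\big\|(L(P,Q)-L_\Pi)_+\big\|_F^2,
\]
where $(\cdot)_+$ is the positive part of a symmetric matrix. Put $\Lambda=(L(P,Q)-L_\Pi)_+$ at this point. The map $H\mapsto\frac12\|H_+\|_F^2$ is differentiable with gradient $H_+$. By \eqref{eq:JPQ}, the gradients of the objective in $P$ and $Q$ are therefore $-S_1$ and $-S_2$. We choose $\lambda_1$ as follows.

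If $I_1(P)<I(\Pi;X|Y)$, then $P+tI$ is feasible for small $t>0$. Hence $\tr S_1\le0$, so $S_1=0$, and we take $\lambda_1=0$.

Otherwise, let $\lambda_1$ be the largest eigenvalue of $A^{1/2}S_1A^{1/2}$, with unit eigenvector $u$. Then $G_1\succeq0$. The matrix $P'=\tr(A^{-1}P)\,A^{1/2}uu\T A^{1/2}$ satisfies $\ip{A^{-1}}{P'-P}=0$. Since $\ln\det$ lies below its tangent, the segment from $P$ to $P'$ is feasible. Optimality gives
\[
\lambda_1\tr(A^{-1}P)=\ip{S_1}{P'}\le\ip{S_1}{P}.
\]
Thus $\ip{G_1}{P}\le0$, which forces $G_1P=0$.

In both cases $G_1\succeq0$, $G_1P=0$ and $\lambda_1[I_1(P)-I(\Pi;X|Y)]=0$. Choose $\lambda_2$ likewise. Lemma~\ref{lem:cert} now gives $\|\Lambda\|_F^2=\tr\big(\Lambda(L(P,Q)-L_\Pi)\big)\le0$. Hence
\begin{equation}\label{eq:dom}
L(P,Q)\preceq L_\Pi,
\end{equation}
and \eqref{eq:JL} yields $J_\Pi\preceq J(P,Q)$.

Finally, for a $k$-bit protocol, expand $I(\Pi;X|Y)+I(\Pi;Y|X)$ by the chain rule. Given the past, a bit from sensor~1 contributes at most $\ln2$ to the first term and nothing to the second, and conversely for sensor~2. This proves the last assertions. \done

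\subsection{Proof of Theorem~\ref{thm:local}}

We use two standard facts. First, consider a quadratic form of operator norm $O(1)$ and rank $O(n)$ in a centered Gaussian vector whose covariance has bounded norm. For fixed $\epsilon>0$, it deviates from its mean by more than $\epsilon n$ with probability exponentially small in $n$.

Second, we use the van Trees inequality \cite{vantrees,gill}. For a smooth compactly supported prior with finite Fisher information matrix $J_{\rm pr}$, every estimator based on $(\Pi,Y)$ with finite MSE satisfies
\begin{equation}\label{eq:vt}
\E(\hat\theta-\theta)(\hat\theta-\theta)\T\succeq(\bar J_\Pi+J_{\rm pr})^{-1},
\end{equation}
where $\bar J_\Pi$ is the prior average of $J_\Pi(\theta)$. Its regularity conditions hold because the likelihood of $(\Pi,Y)$ is an integral of the Gaussian density against a kernel that does not depend on $\theta$.

\begin{lemma}[Stability]\label{lem:stab}
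Let two models have the same dimensions, at most $cN$ in total, and let $\|\Sigma\|,\|\Sigma^{-1}\|,\|\partial_j\Sigma\|\le c$ in both. Suppose that their covariances, and the first derivatives of these, differ by at most $\epsilon\sqrt N$ in Frobenius norm. Then for all $P,Q\succeq0$, their values of $I_1(P)$, $I_2(Q)$ and $J(P,Q)$ differ by $O(\epsilon N)$. Moreover, $M_j$, $AM_j$, $M_jC$ and $A^{1/2}M_jC^{1/2}$ have operator norms $O(1)$. All constants depend only on $c$ and $m$.
\end{lemma}

\begin{lemma}[Performance of the scheme]\label{lem:ach}
Consider a sequence that is regular near $\theta_0$, and matrices $P,Q\succeq0$, depending on $N$, with $J=J(P,Q)\succeq\epsilon NI$ at $\theta_0$. There is a constant $c_1$, depending only on $c,\epsilon,m$, with the following property for all sufficiently small fixed $\delta>0$. If $\ln n_1\ge I_1(P)+c_1\delta N$ and, when $Q\ne0$, $\ln n_2\ge I_2(Q)+c_1\delta N$, then the scheme of Section~\ref{sec:scheme} satisfies
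\[
N\,\E_\theta(\hat\theta-\theta)(\hat\theta-\theta)\T\preceq NJ^{-1}+(c_1\delta+o(1))I,
\]
uniformly over $|\theta-\theta_0|\le\delta$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:stab}.}
We have $\Sigma^{-1}\succeq c^{-2}\diag(A_0,C_0)$, so $\|\tilde K\|\le\|A_0^{-1/2}KC_0^{-1/2}\|\le1-c^{-2}$. Also $A,C\succeq I/c$. By \eqref{eq:tilde}, $A^{1/2}M_jC^{1/2}$ is bounded, and hence so is $M_j$. Then $AM_jC=B_j-KM_j\T K$ is bounded, and hence so are $AM_j$ and $M_jC$.

Mark the second model by primes, and let $\Delta$ denote differences. The matrices $\Delta A=\Delta A_0$, $\Delta C=\Delta C_0$, $\Delta K$ and $\Delta B_j$ have Frobenius norms $O(\epsilon\sqrt N)$. The inner product of any of them with a matrix of bounded operator norm is therefore $O(\epsilon N)$. This handles the rates, since the gradient of $\ln\det A$ is $A^{-1}$. The same reasoning handles $(J_0)_{jl}=\frac12\tr(\Sigma^{-1}\partial_j\Sigma\,\Sigma^{-1}\partial_l\Sigma)$. Finally, self-adjointness of $\cT$ gives
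\begin{align*}
\Delta L_{jl}={}&\ip{\Delta B_j}{M_l'}+\ip{M_j}{\Delta B_l}-\ip{M_j}{\Delta A\,M_l'C'}-\ip{AM_j}{M_l'\,\Delta C}\\
&-\ip{M_j}{\Delta K\,(M_l')\T K'+K(M_l')\T\Delta K},
\end{align*}
and every term is such an inner product. \done

\noindent\textbf{Proof of Lemma~\ref{lem:ach}.}
The Poisson matching lemma \cite{li} states the following. Let $(\varpi_i,\beta_i)$ be a Poisson process whose intensity is a $\sigma$-finite measure times Lebesgue measure on $(0,\infty)$. For a probability density $f$, let $\varpi_f$ be the $\varpi_i$ that maximizes $f(\varpi_i)/\beta_i$. Then $\varpi_f$ has density $f$, and for any other density $f'$,
\[
\mathbb P(\varpi_{f'}\ne\varpi_f\mid\varpi_f)\le f(\varpi_f)/f'(\varpi_f).
\]
Given $(X,Y)$, apply this with $f(u,l)=p(u|X)/n_1$ and $f'(u,l)=p_0(u|Y)1\{l=l_0\}$, on the event that the label sent is $l_0$, and sum over $l_0$. We find that $U$ has exactly the law \eqref{eq:test}, and that it is decoded wrongly with probability at most $\E\min\{1,e^{\imath}/n_1\}$, where
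\[
\imath=\ln\frac{p(U|X)}{p_0(U|Y)}=I_1(P)+\tfrac12\big|H^{-1/2}\big(P^{1/2}(X-A_0^{-1}KY)+Z_1\big)\big|^2-\tfrac12|Z_1|^2
\]
and $H=I+P^{1/2}A_0^{-1}P^{1/2}$. Since $\|H^{-1/2}P^{1/2}\|\le\sqrt c$, the quadratic form $\imath-I_1(P)$ has bounded operator norm. Its mean is zero under $\theta_0$, hence $O(\delta N)$ under $\theta$. For large enough $c_1$, the decoding error probability is thus exponentially small. The same holds for $V$.

The two factors in \eqref{eq:T} equal $P^{1/2}Z_1-A_0X+KY$ and $Q^{1/2}Z_2-C_0Y+K\T X$. Since $P\preceq A$ and $Q\preceq C$, Lemma~\ref{lem:stab} shows that $T_j$ is a constant plus a quadratic form of bounded operator norm in $(X,Y,Z_1,Z_2)$. By \eqref{eq:Tmom}, $\bar T(\theta_0)=0$ and $\nabla\bar T(\theta_0)=\E T\ell\T=J$. Regularity then gives, throughout the ball of radius $2\delta$,
\[
\nabla\bar T(\theta)=J+O(\delta N),\qquad \Cov_\theta(T)=J+O(\delta N).
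\]
For small $\delta$, it follows that $|\bar T(\theta')-\bar T(\theta)|\ge\epsilon N|\theta'-\theta|/2$ on that ball.

Outside an event of exponentially small probability, decoding is correct, $|\hat T_j-T_j|\le1$ for all $j$, and $|\hat T-\bar T(\theta)|<\epsilon\delta N/4$. Then $|\hat\theta-\theta|<\delta$, so $\hat\theta$ is an interior minimizer. As $\nabla\bar T$ is invertible, $\bar T(\hat\theta)=\hat T$, and therefore
\[
\hat\theta-\theta=\big(J^{-1}+O(\delta/N)\big)\big(T-\bar T(\theta)+O(1)\big).
\]
Taking second moments proves the claim, since $\hat\theta$ is bounded on the exceptional event. \done

We now prove the theorem. At $\theta_0$, let $\cJ(\kappa)$ be the set of symmetric matrices $J$ such that $J\preceq J(P,Q)$ for some $P,Q\succeq0$ with $I_1(P)+I_2(Q)\le\kappa$. It is closed, and $0\in\cJ(0)$ by \eqref{eq:Tmom}. Moreover,
\begin{equation}\label{eq:convex}
t\cJ(\kappa)+(1-t)\cJ(\kappa')\subseteq\cJ\big(t\kappa+(1-t)\kappa'\big),\qquad 0\le t\le1 .
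\end{equation}
To see this, let $\Pi$ be a public random choice between two pairs of test channels. Its rates are the average rates, and by \eqref{eq:Tmom}, $L_\Pi$ is at most the average of the two matrices $L(P,Q)$. Now apply \eqref{eq:dom}.

Taking $P=p_*I$ and $Q=0$ gives $L(P,0)=O(N/p_*)$, because $AM_j$ is bounded. For a large constant $p_*$, we thus have $J(P,0)\succeq NI/(2c)$ at rate $O(N)$. Put $\kappa=NR\ln2$. By \eqref{eq:convex}, $c_2NI\in\cJ(\kappa)$ for some constant $c_2>0$. In particular, $\cE_N$ is bounded.

\emph{Upper bound.} Fix a small $\epsilon>0$, and let $J^*\in\cJ(\kappa)$ attain $\cE_N$ to within $\epsilon$. By \eqref{eq:convex},
\[
(1-2\epsilon)J^*+\epsilon c_2NI\in\cJ((1-\epsilon)\kappa).
\]
Apply Lemma~\ref{lem:ach} to a pair $(P,Q)$ that dominates this matrix. For small $\delta$ and large $N$, the two messages fit in $\lfloor NR\rfloor$ bits, and $N\mathcal R_N(\delta)\le(\cE_N+\epsilon)/(1-2\epsilon)+O(\delta)+o(1)$. Let $N\to\infty$, then $\delta\to0$, then $\epsilon\to0$.

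\emph{Lower bound.} Take a prior as in \eqref{eq:vt}, supported in the $\delta$-ball. By Theorem~\ref{thm:dom} and Lemma~\ref{lem:stab}, there is a constant $c_3>0$ such that every protocol satisfies
\[
J_\Pi(\theta)-c_3\delta NI\in\cJ(\kappa+c_3\delta N)\qquad\text{for }|\theta-\theta_0|\le\delta .
\]
This set is closed and convex, so the same holds for $\bar J_\Pi$. Put $t=\kappa/(\kappa+c_3\delta N)$ and $\epsilon=2c_3\delta/c_2$. By \eqref{eq:convex},
\[
(1-\epsilon)t(\bar J_\Pi-c_3\delta NI)+\epsilon c_2NI\in\cJ(\kappa).
\]
For large $N$, this matrix dominates $(1-\epsilon)t(\bar J_\Pi+J_{\rm pr})$. Hence \eqref{eq:vt} gives $N\mathcal R_N(\delta)\ge(1-\epsilon)t\,\cE_N=(1-O(\delta))\cE_N$. \done

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\emph{Step 1: the optimal allocation.} Put $\eta=(e^r-1)/(e^r-\rho^2)\in[0,1]$. Then
\begin{equation}\label{eq:eta}
\JJ=\av\left[\eta\,\frac{2\rho^2}{1-\rho^2}\,\g\g\T\right],\qquad r=\ln\frac{1-\rho^2\eta}{1-\eta},
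\end{equation}
so $\JJ$ is linear and $r$ is convex in $\eta$. The feasible functions $\eta$ form a bounded convex subset of $L^2$, which is closed by Fatou's lemma and hence weakly compact. The objective is weakly continuous where $\JJ\succ0$, and it tends to infinity as $\JJ\to0$. So a minimizer exists.

For positive definite $F$ and $\JJ$, we have $F^{-1}\succeq2\JJ^{-1}-\JJ^{-1}F\JJ^{-1}$. With $\Lambda=\JJ^{-1}W\JJ^{-1}$, this gives the tangent inequality
\begin{equation}\label{eq:tangent}
\tr(WF^{-1})\ge2\tr(W\JJ^{-1})-\tr(\Lambda F).
\end{equation}
As the set of feasible matrices is convex, an allocation with $\JJ\succ0$ is optimal exactly when it maximizes $\tr(\Lambda\JJ(\cdot))$ for its own $\Lambda$.

Put $q=\g\T\Lambda\g$, which is positive a.e. For $\lambda>0$, the function $-2q\rho^2/(e^r-\rho^2)-2\lambda r$ is concave in $r\ge0$. Its unique maximizer is characterized by
\begin{equation}\label{eq:kkt}
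\frac{q\rho^2e^r}{(e^r-\rho^2)^2}\le\lambda,\qquad\text{with equality if }r>0 .
\end{equation}
The left side equals $q/(4\sinh^2(r/2-\ln\rho))$, so the maximizer is \eqref{eq:water}, with $r=0$ where $\rho=0$. By continuity, some $\lambda$ makes $\av[r]=R\ln2$, and this allocation is then the unique maximizer of $\tr(\Lambda\JJ(\cdot))$. This proves the last assertion of the theorem.

From now on, $r$ is an optimal allocation, with its $\Lambda$ and $\lambda$, and is given everywhere by \eqref{eq:water}. It is bounded and piecewise continuous, and $\tr(\Lambda\JJ(r))=\cE(R)$.

\emph{Step 2: time-frequency cells.} Let $\mathsf T(f)$ be the $N\times N$ Toeplitz matrix with symbol $f$, and let $D_\nu=\diag(e^{\jmath\nu t_n})$. In model \eqref{eq:model},
\begin{equation}\label{eq:cov}
\begin{gathered}
\E xx^{\mathsf H}=\mathsf T(\Phi_s+\Phi_1),\qquad
\E yx^{\mathsf H}=\alpha e^{\jmath\phi}D_\nu\mathsf T(\Phi_se^{-\jmath\omega\tau}),\\
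\E yy^{\mathsf H}=\alpha^2D_\nu\mathsf T(\Phi_s)D_\nu^{\mathsf H}+\mathsf T(\Phi_2).
\end{gathered}
\end{equation}
This sequence is regular on $\R^3$, because $\|\mathsf T(f)\|\le\sup|f|$ and the noise spectra are bounded below.

Split the window into blocks with lengths between $\sqrt N$ and $2\sqrt N$, and apply the unitary discrete Fourier transform to each block at both sensors. Coordinate $i$ then has a frequency $\omega_i$ and a time $\bar t_i$, the value of $t_n$ at the start of its block. In this basis, up to errors of Frobenius norm $o(\sqrt N)$, the matrix $\diag(f(t_n))$ equals $\diag(f(\bar t_i))$ for continuous $f$, and $\mathsf T(f)$ equals $\diag(f(\omega_i))$ for bounded piecewise continuous $f$.

The first claim follows from uniform continuity. The second is the usual circulant approximation \cite{gray}. For a trigonometric polynomial, only $O(1)$ entries per block differ in the time basis. The general case follows by $L^2$ approximation, since $\|\mathsf T(f)\|_F^2\le N\av[|f|^2]$ and $N^{-1}\sum_i|f(\omega_i)|^2\to\av[|f|^2]$.

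Making these replacements in \eqref{eq:cov} defines the \emph{cell model}, which is also regular. It consists of $N$ independent complex pairs. Their variances do not depend on $\theta$, and their correlations are $\rho(\omega_i)e^{\jmath\g_i\T\theta}$, where $\g_i=\g(\omega_i,\bar t_i)$. The covariances of the two models, and their first derivatives, are sums of products of bounded matrices of the two types above. They therefore differ by $o(\sqrt N)$ in Frobenius norm. This is uniform on $\Theta$, because the first and second derivatives are bounded. By Lemma~\ref{lem:stab}, the rates and the matrices $J(P,Q)$ of the two models differ by $o(N)$, uniformly in $P$, $Q$ and $\theta\in\Theta$.

\emph{Step 3: solving the cell model.} Fix $\theta$ and a cell, and drop the index $i$. View each sample as a vector in $\R^2$, scale it to identity covariance, and rotate the second sample so that the phase at this $\theta$ is zero. Such fixed local changes of coordinates do not affect rates or Fisher information. With $\bar\rho^2=1-\rho^2$ and $\Omega$ a rotation by a right angle,
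\[
A_0=C_0=\frac{I}{\bar\rho^2},\qquad K=\frac{\rho I}{\bar\rho^2},\qquad B_v=(\g\T v)\frac{\rho\,\Omega}{\bar\rho^2},\qquad J_0=\frac{2\rho^2}{\bar\rho^2}\g\g\T .
\]
Take $Q=0$, and let $P_r$ be block diagonal, with block $(e^r-1)A_0$ in each cell. This choice does not depend on $\theta$. Since $\Omega\T=-\Omega$, we have $\cT(\Omega)=(e^r-\rho^2)\Omega/\bar\rho^4$. The cell's blocks, and its contribution to $L$, are therefore
\[
M_v=(\g\T v)\frac{\rho\bar\rho^2\,\Omega}{e^r-\rho^2},\qquad
L=\frac{2\rho^2}{e^r-\rho^2}\g\g\T,\qquad
S_1A=S_2C=\frac{q\rho^2e^r}{(e^r-\rho^2)^2}\,I .
\]
Summing over the cells gives Riemann sums, so
\begin{equation}\label{eq:riemann}
J(P_r,0)=N\JJ(r)+o(N),\qquad I_1(P_r)=N\av[r]+o(N).
\end{equation}
By \eqref{eq:kkt}, the hypotheses of Lemma~\ref{lem:cert} hold at $(P_r,0)$ with $\lambda_1=\lambda_2=\lambda$. Apply that lemma to the test channels of an arbitrary pair $(P,Q)$, and use \eqref{eq:Tmom}. We obtain
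\begin{equation}\label{eq:cell}
\tr\big(\Lambda J(P,Q)\big)\le N\cE(R)+2\lambda\big[I_1(P)+I_2(Q)-NR\ln2\big]+o(N).
\end{equation}
By Step~2, \eqref{eq:riemann} and \eqref{eq:cell} also hold in model \eqref{eq:model}, uniformly in $P$, $Q$ and $\theta$.

\emph{Step 4: converse.} By Theorem~\ref{thm:dom} and \eqref{eq:cell}, $\tr(\Lambda J_\Pi(\theta))\le N\cE(R)+o(N)$, uniformly over $\theta\in\Theta$ and all $\lfloor NR\rfloor$-bit protocols. Fix $\epsilon>0$. Choose a prior as in \eqref{eq:vt}, supported in the interior of $\Theta$, whose density is at most $1+\epsilon$ times the uniform density. Apply \eqref{eq:vt}, and then \eqref{eq:tangent} with $F=(\bar J_\Pi+J_{\rm pr})/N$. This gives
\[
(1+\epsilon)\liminf_{N\to\infty}N\,\mathrm{mse}_N(\lfloor NR\rfloor)\ge2\cE(R)-\cE(R)=\cE(R).
\]
Now let $\epsilon\to0$.

\emph{Step 5: a coarse estimate with $o(N)$ bits.} Distances in $\phi$ are taken modulo $2\pi$. Sensor~1 sends $x[n]$ for the $n_0\sim\sqrt N$ indices $n$ divisible by $\lfloor\sqrt N\rfloor$, clipped at $N$ and rounded to precision $1/N$. This takes $O(\sqrt N\log N)$ bits. For fixed integers $l,l'$, consider
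\[
\frac1{n_0}\sum_nx^*[n]\,y[n+l]\,e^{-2\pi\jmath l't_n},
\]
omitting terms outside the window. Its mean converges, uniformly on $\Theta$, to
\[
c_{l,l'}(\theta)=\av\big[\alpha\Phi_s\,e^{\jmath\g\T\theta}\,e^{\jmath\omega l-2\pi\jmath l't}\big].
\]
The sum is a quadratic form of bounded norm and rank $O(n_0)$. So any fixed deviation of the statistic from this limit, including the effect of quantization, has probability $e^{-\Omega(\sqrt N)}$.

The $c_{l,l'}(\theta)$ are the Fourier coefficients of $\alpha\Phi_se^{\jmath\g\T\theta}$. They determine $\theta$, since $\Phi_s>0$ on a set of positive measure. By compactness, for each $\delta'>0$, finitely many of them separate all pairs of parameters at distance at least $\delta'$ with a positive margin. A minimum-distance fit therefore gives sensor~2 an estimate within $\delta'$ of $\theta$, except with probability $o(1/N)$, uniformly in $\theta$.

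\emph{Step 6: achievability.} Fix $\epsilon\in(0,1)$, and use $P=P_{(1-\epsilon)r}$ and $Q=0$. Equation \eqref{eq:riemann} holds for the allocation $(1-\epsilon)r$ as well. Partition $\Theta$ into finitely many boxes of diameter at most $\delta/2$, and let $\delta'<\delta/2$. Sensor~1 sends one message with three parts:
\begin{itemize}
\item the samples of Step~5;
\item the label of $U$, with $n_1$ large enough for Lemma~\ref{lem:ach} at every box center;
\item the corrections for all box centers as nominal values.
\end{itemize}
One label serves all the centers, because $p(u|x)$ does not depend on the nominal value. The total length is $(1-\epsilon)NR+O(\delta N)+o(N)$ bits, which is at most $\lfloor NR\rfloor$ for small $\delta$ and large $N$. Sensor~2 uses the center of the box that contains its coarse estimate.

If $\theta$ is farther than $\delta'$ from all box boundaries, its own box is selected except with probability $o(1/N)$. Lemma~\ref{lem:ach} then bounds $N$ times the weighted MSE by
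\[
\tr\big(W\JJ((1-\epsilon)r)^{-1}\big)+O(\delta)+o(1).
\]
For any other $\theta$, the selected center is within $\delta$ of $\theta$ except with probability $o(1/N)$. Summing Lemma~\ref{lem:ach} over such centers bounds $N$ times the MSE, for large $N$, by a constant that does not depend on $\delta'$. The prior probability of these $\theta$ tends to zero with $\delta'$. Letting $N\to\infty$, and then $\delta'$, $\delta$ and $\epsilon$ tend to zero in that order, gives
\[
\limsup_{N\to\infty}N\,\mathrm{mse}_N(\lfloor NR\rfloor)\le\cE(R).
\]
The risk is an average over the random codebook, so some fixed codebook does at least as well. \done

\section{Numerical Results}

We evaluate the formulas for white signals. The target is a fraction $\eta$ of the unconstrained Fisher information, and the rate is spread uniformly in all three cases below.

In the Gaussian test-channel model of RD compression used in \cite{wkw,weissrd}, rate $R$ replaces $\rho^2$ by $\rho^2(1-2^{-R})$. The target then requires $R=\log_2\frac{1+\eta\,\snr}{1-\eta}$. Conveying the same test channel with Wyner--Ziv binning lowers this to $\log_2\frac1{1-\eta}$. With the correction added, \eqref{eq:eta} gives
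\[
R=\log_2\left(1+\frac{\eta}{(1-\eta)(1+\snr)}\right).
\]
The first of these rates grows with the SNR, the second is constant, and the third tends to zero. Table~\ref{tab} lists them for $\eta=0.9$. The optimal allocation \eqref{eq:water} reaches the same MSE at a rate no larger than the last row.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
SNR & 0 dB & 10 dB & 20 dB & 30 dB\\
\hline
RD compression & 4.25 & 6.64 & 9.83 & 13.14\\
Binning & 3.32 & 3.32 & 3.32 & 3.32\\
Binning and correction & 2.46 & 0.86 & 0.123 & 0.013\\
\hline
\end{tabular}
\caption{Bits per complex sample that retain 90\% of the Fisher information as $N\to\infty$. The entries are evaluations of the formulas, not simulations.}
\label{tab}
\end{table}

\section{Concluding Remarks}

For two sensors and Gaussian signals with known spectra and gain, \eqref{eq:main} is the exact counterpart of the classical CRB at every fixed positive rate. It follows from a general fact: in two-sensor Gaussian covariance models, the optimization of Fisher information over all interactive protocols is bounded by an optimization over two positive semidefinite matrices. Arrays, multipath and multiple emitters fall under Theorem~\ref{thm:local} whenever its regularity and nondegeneracy conditions hold.

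Theorem~\ref{thm:dom} holds for all message and window lengths, but we prove attainability only when $k$ is proportional to $N$. We do not address the error exponent for integer delays studied in \cite{wkw}, delay ranges that grow with $N$, or networks of more than two sensors. The scheme also uses an unstructured codebook, and a practical version would need a structured Wyner--Ziv code in its place.

\end{document}
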